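\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tQ}{\widetilde{\mathbb{Q}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\ca}{\mathrm{cal}}
\newcommand{\vix}{\mathrm{vix}}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Inadmissibility of the Option-Implied Delta\\ for Strike-Averaged Hedging in Continuous Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the model-free option delta, which the iCOS method extracts from option prices, can be improved as a hedge without adding a model. We assume that the underlying price is a positive, continuous, square-integrable martingale, that all strikes of one maturity are quoted, and that hedges are rebalanced continuously. Risk is the risk-neutral mean squared hedging error, integrated over all strikes with the VIX weights. We construct two deltas that use only the current smile and never have a larger risk than the model-free delta. The first discards the option-implied sine coefficients and has a closed form. The second solves a convex fitting problem over lognormal mixtures, and it lowers the risk by at least the initial fitting error. This guarantee is positive unless the risk-neutral distribution is a mixture of lognormals with a common mean, in which case no hedge has a positive guarantee. No hedge, even one that knows the model, can guarantee a larger multiple of the fitting error. An example shows that continuity of the price cannot be dropped.
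\end{abstract}

\section{Introduction}

A cross-section of option prices reveals the distribution of the underlying asset at maturity, but not how the smile will respond to the next return. Since the best hedge depends on this response, hedge ratios are usually taken from a model or from a regression on past data. The model-free delta of \citet{bates} and \citet{an} needs neither. It is the derivative of the option price with respect to the spot in any scale-invariant model, and it is computed from current prices alone. \citet{icos} represents it as a series of option-implied sine coefficients and estimates it with the iCOS method.

The model-free delta is known not to minimize the hedging variance when returns and volatility are correlated. The usual remedies require some knowledge of this correlation and can do harm when that knowledge is wrong. In particular, a short example shows that the Black--Scholes delta can be the worse of the two. It is therefore natural to ask whether the model-free delta is \emph{admissible}. Is there another function of the current smile that hedges at least as well in every market, and better in some?

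In this paper, we show that there is, provided that the underlying price is continuous and the squared errors are summed over strikes. Let $S_t$ be the spot price, and let $C_t(K)$ and $P_t(K)$ be call and put prices. Write $\delta_t(K)=(C_t(K)-KC_t'(K))/S_t$ for the model-free delta, and $\cR(h)$ for the risk-neutral mean squared error of a hedge $h$, integrated against $\mathrm{d}K/K^2$. Our first rule averages $\delta$ with the slope of the put price at the mirror strike:
\[
\delta^{\sym}_t(K)=\tfrac12\,\delta_t(K)+\tfrac12\,P_t'(S_t^2/K).
\]
For every positive, continuous, square-integrable martingale $S$, in any filtration, we prove that
\begin{equation}\label{eq:intro}
\cR(\delta)-\cR(\delta^{\sym})\ \ge\ \frac14\int_0^\infty\Big(C_0(K)-\frac{K}{S_0}P_0\big(S_0^2/K\big)\Big)^2\frac{\mathrm{d}K}{K^2}.
\end{equation}
The right-hand side is known on the first day. It is the squared norm of the deviation from put-call symmetry, a version of the skewness premium of \citet{bates97}. The weight $1/2$ on the mirror strike cannot be increased.

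Our second and main rule, $\delta^{\ca}$, fits a lognormal mixture to the current option-implied cosine and sine coefficients and corrects $\delta$ by the weighted residuals. It lowers the risk by at least the initial fitting error, which is never smaller than the bound in \eqref{eq:intro}. Thus, the worse the mixture fits, the more is guaranteed. The constant in this guarantee is optimal among all hedges. In a stylized family of markets with small leverage and small total variance, $\delta^{\ca}$ removes in the limit at least $81\%$ of the gap between the risk of $\delta$ and the risk of the best hedge that knows the model.

Existing corrections of the delta are of three kinds. Some are derived within a given model, as in \citet{poulsen} and \citet{kr}. Others rest on approximations that link the correction to the slope of the smile, as in \citet{crepey}, \citet{andreasen}, and \citet{hl}. Finally, \citet{hw} estimate the correction by regression. Such corrections can perform very well under their own assumptions. Our results are instead exact inequalities that hold at every maturity and simultaneously in all continuous markets. We are not aware of an earlier hedge with this property.

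Our paper is also related to the literature on symmetric smiles. \citet{cl} and \citet{tehranchi} connect put-call symmetry with the absence of leverage, and \citet{clvol} study the exponential claims that we use below. \citet{neuberger} and \citet{fukasawa} show that the smile determines the expected covariation of returns with implied variance. These are the closest precedents for the idea that today's skew restricts future leverage. We use such a restriction at every frequency and date, and turn it into a trading rule. The decomposition of hedging errors by Fourier modes follows \citet{lewis} and \citet{hkk}, and the notion of admissibility under a summed quadratic loss is borrowed from \citet{js}.

The paper proceeds as follows. Section \ref{sec:setup} expresses the hedging risk in terms of cosine and sine contracts. Section \ref{sec:deltas} introduces the two deltas and their guarantees, and Section \ref{sec:size} studies how sharp these are. Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{app:proofs}, and two counterexamples are in Appendix \ref{app:additional}.

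\section{Hedging with option-implied deltas}\label{sec:setup}

In this section, we first define the market and the risk of a hedge. We then pass from calls to cosine and sine contracts, for which the risk has a simple form.

\subsection{The market}

We fix a maturity $T$ and set interest rates to zero. The filtration satisfies the usual conditions and is trivial at time $0$, and $\E_t$ denotes the conditional expectation under the pricing measure $\Q$.

\begin{assumption}\label{as:market}
The price $S$ is a strictly positive continuous $\Q$-martingale on $[0,T]$ with $\E[S_T^2]<\infty$. For all $K>0$, $C_t(K)=\E_t[(S_T-K)^+]$ and $P_t(K)=\E_t[(K-S_T)^+]$.
\end{assumption}

We call this a \emph{continuous market}. Volatility may be rough or path-dependent, and both volatility and option prices may jump. Scale invariance is not required. The option-implied delta is
\begin{equation}\label{eq:delta}
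\delta_t(K):=\frac{C_t(K)-KC_t'(K)}{S_t}=\frac{1}{S_t}\E_t\big[S_T\mathbf 1_{\{S_T>K\}}\big],
\end{equation}
with $C_t'$ the right derivative. This is the quantity that the iCOS delta estimates.

A \emph{hedge} is a predictable family $h_t(K)$ with $\E\int_0^T\!\int_0^\infty(1-h_t(K))^2K^{-2}\diff K\diff\langle S\rangle_t<\infty$. Hedges computed from option prices use their left limits in time, which does not change any integral below. As in \citet{fs}, we evaluate errors under $\Q$. The \emph{risk} of $h$ is
\begin{equation}\label{eq:risk}
\cR(h):=\int_0^\infty\E\Big[\Big((S_T-K)^+-C_0(K)-\int_0^Th_t(K)\diff S_t\Big)^2\Big]\frac{\mathrm{d}K}{K^2}.
\end{equation}
We write $\cR^*$ for its minimum over all hedges, including those that use the model, and call $\cR(h)-\cR^*$ the \emph{excess risk}.

\subsection{Cosine and sine contracts}

The iCOS delta rests on the observation that the delta of a cosine contract is proportional to the price of the matching sine contract. We use the same pairing after damping by $\sqrt{S_T}$. Throughout, $p:=\frac12+\mathrm{i}u$ for $u\in\R$, so that $1-p=\bar p$. By the spanning formula of \citet{cm},
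\begin{equation}\label{eq:phi}
\phi_t(u):=\E_t\big[(S_T/S_t)^p\big]=1-|p|^2S_t^{-p}\int_0^\infty K^{p-2}O_t(K)\diff K,
\end{equation}
where $O_t$ is the out-of-the-money option price. We write $\phi_t=a_t+\mathrm{i}b_t$ and call $a_t$ and $b_t$ the option-implied cosine and sine coefficients. Note that $|\phi_t|\le1$ and $\phi_T=1$.

The implied delta of the payoff $S_T^p$ is $pS_t^{p-1}\phi_t$. Any other hedge of this payoff can be written as $pS_t^{p-1}(\phi_t-\rho_t)$, and we call $\rho$ its \emph{correction}. We allow general weights on the frequencies.

\begin{assumption}\label{as:mu}
$\mu$ is a non-zero measure on $\R$ with $\int|p|^2\diff\mu<\infty$.
\end{assumption}

The leading case is $\mu_{\vix}(\mathrm{d}u):=\mathrm{d}u/(2\pi|p|^4)$. A measure with $N$ atoms describes a book of $N$ pairs of cosine and sine contracts. Put $(f,g):=\Re\int\bar fg\diff\mu$ and $\|f\|^2:=(f,f)$. Let $I:=\langle\log S\rangle$ be the integrated variance, and let $\tQ$ be the measure with density $S_T/S_0$. Corrections are required to be predictable with $\tE\int_0^T\|p\rho_t\|^2\diff I_t<\infty$, and their risk is
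\[
\cR_\mu(\rho):=\E\Big\|S_T^p-S_0^p\phi_0-\int_0^TpS_t^{p-1}(\phi_t-\rho_t)\diff S_t\Big\|^2,\qquad \cR_\mu^*:=\inf_\rho\cR_\mu(\rho).
\]

\begin{proposition}\label{prop:rep}
Under Assumptions \ref{as:market}--\ref{as:mu}, $\tE[I_T]<\infty$, and there is a predictable $\eta$ with $\mathrm{d}[\phi,\log S]=\eta\diff I$ and $\tE\int_0^T\|\eta_t\|^2\diff I_t<\infty$ such that:
\begin{enumerate}
\item[(i)] for every correction,
\begin{equation}\label{eq:excess}
\cR_\mu(\rho)=\cR_\mu^*+S_0\,\tE\int_0^T\|\eta_t+p\rho_t\|^2\diff I_t;
\end{equation}
\item[(ii)] for $\mu$-almost every $u$, there is a $\tQ$-martingale $L(u)$ with
\begin{equation}\label{eq:dyn}
\mathrm{d}\phi_t=\big(\tfrac12|p|^2\phi_t+\bar p\,\eta_t\big)\diff I_t+\mathrm{d}L_t;
\end{equation}
\item[(iii)] for $\mu=\mu_{\vix}$, the formula
\begin{equation}\label{eq:h}
h_t(K)=\delta_t(K)+\frac1{2\pi}\int_\R\Big(\frac K{S_t}\Big)^{\bar p}\,\frac{\rho_t(u)}{\bar p}\diff u,
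\end{equation}
understood as an $L^2$ Fourier integral, is a bijection between corrections with $\rho_t(-u)=\overline{\rho_t(u)}$ and hedges. Moreover, $\cR(h)=\cR_\mu(\rho)$ and $\cR^*=\cR_\mu^*$.
\end{enumerate}
\end{proposition}

The process $\eta$ is the response of the smile to returns, which a single cross-section does not reveal. It determines the excess risk of $\delta$ through \eqref{eq:excess}, but it also enters the drift in \eqref{eq:dyn}. Because $\phi$ must end at $1$, the current smile restricts the future path of $\eta$. Both of our deltas exploit this restriction.

\section{Improved deltas}\label{sec:deltas}

In this section, we present a closed-form delta, followed by a calibrated delta with a larger guarantee.

\subsection{Symmetrized delta}

If $\eta$ were zero, $b_t^2$ would grow on average by \eqref{eq:dyn}. Since $b_T=0$, the term $\Im(\bar p\eta_t)$ must on average have the opposite sign to $b_t$. This suggests shrinking the sine coefficients, that is, using the correction $\rho=\mathrm{i}cb$ for a constant $c\in\R$.

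\begin{proposition}\label{prop:sym}
Under Assumptions \ref{as:market}--\ref{as:mu}, for every $c\in\R$,
\begin{equation}\label{eq:identity}
\frac{\cR_\mu(0)-\cR_\mu(\mathrm{i}cb)}{S_0}
=c\,\|b_0\|^2+c\int\tE\big[[b(u)]_T\big]\diff\mu+c(1-c)\,\tE\int_0^T\|pb_t\|^2\diff I_t,
\end{equation}
where $[b(u)]$ is the quadratic variation, started at zero. For $\mu=\mu_{\vix}$, the corresponding hedge is
\[
\delta^c_t(K)=\Big(1-\frac c2\Big)\delta_t(K)+\frac c2\,\Q_t\big(S_T<S_t^2/K\big),
\]
and $S_0\|b_0\|^2$ equals the right-hand side of \eqref{eq:intro}.
\end{proposition}

The proof is in Appendix \ref{app:proofs}. All terms in \eqref{eq:identity} are non-negative for $c\in[0,1]$, and the choice $c=1$ gives $\delta^{\sym}$ and \eqref{eq:intro}. The rule does not depend on $\mu$, so it improves the hedge of each cosine-sine pair separately.

The symmetrized delta needs only prices and their slopes at $K$ and $S_t^2/K$. Hence, the iCOS formulas deliver it without extrapolation whenever both strikes lie in the quoted range. At the money, and if $S_T$ has no atom there, it equals $\frac12(1+C_t(S_t)/S_t)$, which is the Black--Scholes delta. The Black--Scholes delta itself has no guarantee of this kind, see Appendix \ref{app:bs}.

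\subsection{Calibrated delta}

Symmetrization ignores the information in the cosine coefficients, and it treats all frequencies alike. To do better, let
\[
e_v(u):=\exp\big(-\tfrac12|p|^2v\big),\qquad v\in[0,\infty],
\]
be the coefficient \eqref{eq:phi} in the Black--Scholes model with total variance $v$, where $e_\infty=0$. For a probability measure $\nu$ on $[0,\infty]$, other than the point mass at zero, define
\[
\ell_\nu:=\int e_v\,\nu(\mathrm{d}v),\qquad w_\nu:=\int(1-e_v^2)\,\nu(\mathrm{d}v),\qquad
J(\phi,\nu):=\int\frac{|\phi-\ell_\nu|^2}{w_\nu}\diff\mu .
\]
Here $\ell_\nu$ is the coefficient of a lognormal mixture. The weight has a control interpretation. If we ignore $L$ in \eqref{eq:dyn}, then $|\phi-e_v|^2/(1-e_v^2)$ is the least value of $\int|\eta|^2\diff I$ that steers $\phi$ to $1$ within integrated variance $v$.

For $\phi\ne1$, we define the fitting error and the weighted residual by
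\begin{equation}\label{eq:V}
V(\phi):=\min_\nu J(\phi,\nu),\qquad \rho[\phi]:=\frac{\phi-\ell_\nu}{w_\nu}\quad\text{at a minimizer }\nu,
\end{equation}
and we set $V(1)=0$ and $\rho[1]=0$. The minimization is convex in $\nu$. Lemma \ref{lem:V} in Appendix \ref{app:proofs} shows that a minimizer exists and that $\rho[\phi]$ does not depend on its choice. For $\mu=\mu_{\vix}$, the \emph{calibrated delta} $\delta^{\ca}$ is the hedge \eqref{eq:h} with $\rho_t=\rho[\phi_t]$.

\begin{proposition}\label{prop:cal}
Under Assumptions \ref{as:market}--\ref{as:mu}, $\rho_t=\rho[\phi_t]$ is a correction and
\begin{equation}\label{eq:main}
\cR_\mu(0)-\cR_\mu(\rho)\ \ge\ S_0V(\phi_0)\ \ge\ S_0\|b_0\|^2 .
\end{equation}
In particular, for $\mu=\mu_{\vix}$ we have $\cR(\delta)-\cR(\delta^{\ca})\ge S_0V(\phi_0)$. In this case, $V(\phi_0)=0$ if and only if the law of $S_T$ is a mixture of possibly degenerate lognormal laws with mean $S_0$. For each such law with a finite second moment, there is a continuous market in which $\cR(\delta)=\cR^*$.
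\end{proposition}

The proof is in Appendix \ref{app:proofs}. We emphasize that the market need not resemble a lognormal mixture, and that the mixture is refitted at every date with no consistency imposed across dates.

Proposition \ref{prop:cal} identifies exactly those smiles from which a strict improvement on $\delta$ can be guaranteed. It also gives the observable lower bound $\cR(\delta)-\cR^*\ge S_0V(\phi_0)$. Unlike a bound based on skewness alone, this one is positive for symmetric smiles that are not lognormal mixtures.

\section{Size of the improvement}\label{sec:size}

In this section, we compare the guarantees with what can be achieved when the model is known. We take $\mu=\mu_{\vix}$ and use the following \emph{two-stage markets}, which are analytically tractable.

Let $T=2$, $v>0$, and let $W$ be a Brownian motion. On $[0,1]$, set $S_t=\exp(\sqrt vW_t-vt/2)$. At time $1$, a bounded variance $\Xi\ge0$ is drawn from a law that depends on the past of $W$, and is revealed. On $[1,2]$, the price is a geometric Brownian motion with variance rate $\Xi$. These markets satisfy Assumption \ref{as:market}.

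\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] For every $c\notin[0,1]$, there is a continuous market with $\cR(\delta^c)>\cR(\delta)$.
\item[(ii)] For every $\lambda>1$, there is a continuous market with $0<\cR(\delta)-\cR^*\le\lambda S_0V(\phi_0)$.
\end{enumerate}
\end{proposition}

By part (i), full symmetrization is the largest shrinkage of this form that is always safe. By part (ii), no hedge can guarantee a larger multiple of $V(\phi_0)$ than $\delta^{\ca}$ does. We do not claim that $S_0V(\phi_0)$ is the best guarantee for each individual smile.

\subsection{Power-law leverage}

The markets in Proposition \ref{prop:sharp}(ii) are designed for the bound. For a more familiar leverage pattern, let $\theta>0$, $\gamma\ge0$, and
\begin{equation}\label{eq:power}
\Xi=\theta v\Big(1+\tfrac12\sin\Big(\varepsilon\int_0^1\kappa_t\diff W_t\Big)\Big),\qquad \kappa_t=(1-t)^\gamma .
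\end{equation}
For small $\varepsilon$, a return at time $t$ moves the remaining variance in proportion to $(1-t)^\gamma$. This mimics short-dated stochastic volatility with Hurst index $\gamma-\frac12$, so $\gamma=1$ corresponds to a classical diffusion.

\begin{proposition}\label{prop:power}
In the two-stage market \eqref{eq:power}, with $\zeta$ the Riemann zeta function,
\[
\liminf_{\theta\to0}\ \liminf_{v\to0}\ \liminf_{\varepsilon\to0}\ \frac{\cR(\delta)-\cR(\delta^{\ca})}{\cR(\delta)-\cR^*}\ \ge\ \zeta(3/2)\,\frac{4\gamma+1}{4(\gamma+1)^2}.
\]
The same bound without the factor $\zeta(3/2)$ holds for $\delta^{\sym}$.
\end{proposition}

\begin{table}[ht]
\centering
\caption{Guaranteed share of the excess risk that is removed}\label{tab:share}
\begin{tabular}{lcccc}
\toprule
$\gamma$ & 0.5 & 0.6 & 0.75 & 1\\
\midrule
Symmetrized delta & 0.33 & 0.33 & 0.32 & 0.31\\
Calibrated delta & 0.87 & 0.86 & 0.85 & 0.81\\
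\bottomrule
\end{tabular}

\medskip
\begin{minipage}{0.8\textwidth}\scriptsize
Note: The entries are the analytical limits in Proposition \ref{prop:power}, rounded down. They refer to the excess risk $\cR(\delta)-\cR^*$ and not to the total risk.
\end{minipage}
\end{table}

Table \ref{tab:share} evaluates these bounds, which decrease in $\gamma$ on $[\frac12,1]$. Over this range, the calibrated delta removes at least $81\%$ of the excess risk, although it uses neither $\gamma$ nor the sign of the leverage as an input.

\section{Conclusion}\label{sec:conclusion}

In this paper, we showed that the option-implied delta is inadmissible for strike-averaged quadratic hedging in continuous markets. Discarding the implied sine coefficients never increases the risk, and a convex fit of a lognormal mixture gives an observable guarantee with an optimal constant.

The guarantees concern the sum over all strikes, under the pricing measure, with exact prices and continuous rebalancing. We make no claim for a single strike or a bounded strike range, and Appendix \ref{app:jump} shows that the results can fail when the price jumps. Whether a similar guarantee exists for the noisy quotes on a finite range that iCOS takes as input remains open.

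\begin{appendices}
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\textit{Proof of Proposition \ref{prop:rep}:}

It\^o's formula for $S\log S$, with localization and $\E[\sup_tS_t^2]<\infty$, gives $S_0\tE[I_T]=\E\int_0^TS\diff I<\infty$. The process $M_t:=S_t^p\phi_t=\E_t[S_T^p]$ is a square-integrable martingale with values in $L^2(\mu)$, and we take a c\`adl\`ag version. Its Kunita--Watanabe decomposition is
\[
M=M_0+\int\vartheta\diff S+N,\qquad [N,S]=0.
\]
Define $\eta$ by $\vartheta=S^{p-1}(p\phi+\eta)$. Applying It\^o's formula to $\phi=S^{-p}M$ gives $\mathrm{d}[\phi,\log S]=\eta\diff I$.

Since $|S^{p-1}|^2\diff\langle S\rangle=S\diff I$, every predictable $f$ satisfies
\begin{equation}\label{eq:iso}
\E\int_0^T|S^{p-1}f|^2\diff\langle S\rangle=S_0\,\tE\int_0^T|f|^2\diff I .
\end{equation}
As $\E\int_0^T|\vartheta|^2\diff\langle S\rangle\le\E|S_T^p|^2=S_0$, it follows that
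\begin{equation}\label{eq:etabound}
\tE\int_0^T|\eta|^2\diff I\le2+2|p|^2\,\tE[I_T],
\end{equation}
which is $\mu$-integrable. The hedging error with correction $\rho$ is $N_T+\int_0^TS^{p-1}(\eta+p\rho)\diff S$. Orthogonality and \eqref{eq:iso} give (i), with $\cR_\mu^*=\E\|N_T\|^2$.

For (ii), note that $S\phi=S^{\bar p}M$ and $\mathrm{d}S^{\bar p}=\bar pS^{\bar p-1}\diff S-\frac12|p|^2S^{\bar p}\diff I$. Hence, the drift of $S\phi$ is
\[
-\tfrac12|p|^2S\phi\diff I+\bar p\,S(p\phi+\eta)\diff I=S\big(\tfrac12|p|^2\phi+\bar p\eta\big)\diff I .
\]
So the process $L$ defined by \eqref{eq:dyn} and $L_0=0$ is a $\tQ$-local martingale. By $|\phi|\le1$ and \eqref{eq:etabound},
\begin{equation}\label{eq:Lbound}
\tE\sup_t|L_t(u)|\le\mathcal C|p|^2
\end{equation}
for a constant $\mathcal C$. Thus, $L$ is a martingale.

For (iii), define $Ug(u):=|p|^2\int_0^\infty g(K)K^{p-2}\diff K$. By Plancherel's theorem in $\log K$, $U$ is an isometry from the real space $L^2(\mathrm{d}K/K^2)$ onto the functions in $L^2(\mu_{\vix})$ with $f(-u)=\overline{f(u)}$. Its inverse is $g(K)=(2\pi)^{-1}\int K^{\bar p}\,Ug(u)\,|p|^{-2}\diff u$. Direct integration gives
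\begin{equation}\label{eq:mellin}
U[\min(s,\cdot)]=s^p,\qquad U[\mathbf 1_{\{\cdot\,\ge s\}}]=ps^{p-1}.
\end{equation}
By \eqref{eq:delta}, $U[1-\delta_t]=pS_t^{p-1}\phi_t$. Therefore, \eqref{eq:h} is equivalent to $U[1-h_t]=pS_t^{p-1}(\phi_t-\rho_t)$, and the two integrability conditions agree by \eqref{eq:iso}.

Since $(S_T-K)^+=S_T-\min(S_T,K)$, the error in \eqref{eq:risk} is minus the error of hedging $\min(S_T,K)$ with $1-h$. The isometry $U$ commutes with stochastic integration, so $\cR(h)=\cR_\mu(\rho)$. The optimal correction $-\eta/p$ has the required symmetry, so $\cR^*=\cR^*_\mu$.
\hfill$\square$

\medskip\noindent
\textit{Proof of Proposition \ref{prop:sym}:}

The correction $\mathrm{i}cb$ is bounded, so it satisfies the integrability condition. By \eqref{eq:excess}, the left-hand side of \eqref{eq:identity} equals
\begin{equation}\label{eq:gain}
\int\tE\int_0^T\Big(-2c\,b\,\Im(\bar p\eta)-c^2|p|^2b^2\Big)\diff I\diff\mu .
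\end{equation}
We now use the usual energy identity for backward equations. The imaginary part of \eqref{eq:dyn} gives
\[
b_t^2=b_0^2+\int_0^t\big(|p|^2b^2+2b\,\Im(\bar p\eta)\big)\diff I+[b]_t+2\int_0^tb_-\diff(\Im L).
\]
Stop the last term and take expectations. We can remove the stopping by dominated convergence for $b^2$ and the drift, and by monotone convergence for $[b]$. Since $b_T=0$,
\[
-2\,\tE\int_0^Tb\,\Im(\bar p\eta)\diff I=b_0^2+\tE\big[[b]_T\big]+\tE\int_0^T|p|^2b^2\diff I .
\]
Substituting into \eqref{eq:gain} proves \eqref{eq:identity}.

Next, let $\delta_t^*(K):=\Q_t(S_T<S_t^2/K)$. By \eqref{eq:mellin},
\[
U[1-\delta_t^*]=p\,\E_t\big[(S_t^2/S_T)^{p-1}\big]=pS_t^{p-1}\bar\phi_t .
\]
Hence, $U[1-\delta_t^c]=pS_t^{p-1}(\phi_t-\mathrm{i}cb_t)$, as claimed. Finally, let $C_0^*(K):=(K/S_0)P_0(S_0^2/K)$. Then
\[
S_0-C_0(K)=\E\min(S_T,K),\qquad S_0-C_0^*(K)=\E\big[(S_T/S_0)\min(S_0^2/S_T,K)\big].
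\]
Their transforms are $S_0^p\phi_0$ and $S_0^p\bar\phi_0$. Thus, $U[C_0-C_0^*]=-2\mathrm{i}S_0^pb_0$, whose squared norm is $4S_0\|b_0\|^2$.
\hfill$\square$

\begin{lemma}\label{lem:V}
Under Assumption \ref{as:mu}, let $\mathcal B:=\{\phi\in L^2(\mu):|\phi|\le1\}$.
\begin{enumerate}
\item[(a)] For $\phi\in\mathcal B\setminus\{1\}$, the minimum in \eqref{eq:V} is attained and $\rho[\phi]$ is unique. On each set $\{\phi\in\mathcal B:\|\phi-1\|\ge\epsilon\}$ with $\epsilon>0$, the map $\phi\mapsto\rho[\phi]$ is continuous in $L^2(\mu)$ and bounded in the supremum norm.
\item[(b)] For $\phi\in\mathcal B\setminus\{1\}$ and $\phi'\in\mathcal B$, we have $V(\phi')\ge V(\phi)+2(\rho[\phi],\phi'-\phi)$.
\item[(c)] For $\phi\in\mathcal B$ and $\rho=\rho[\phi]$, we have $(p\rho,p\phi)\ge\|p\rho\|^2$.
\item[(d)] $0\le V\le\mu(\R)$, and $V(\phi)\to0$ as $\|\phi-1\|\to0$.
\end{enumerate}
\end{lemma}

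\noindent\textit{Proof:}
The point mass at $\infty$ gives $J\le\mu(\R)$. The measure with mass $1-s$ at $0$ and mass $s$ at $\infty$ gives $J=\|\phi-1+s\|^2/s$, which tends to $s\mu(\R)$ as $\phi\to1$. Since $s\in(0,1]$ is arbitrary, (d) follows.

Since $4|p|^2\ge1$, Bernoulli's inequality gives $w_\nu(0)\le w_\nu(u)\le4|p|^2w_\nu(0)$. Also, $0\le1-\ell_\nu\le w_\nu$. By the Cauchy--Schwarz inequality,
\[
\tfrac12\|\phi-1\|^2\le\int|\phi-1|\diff\mu\le\Big(J(\phi,\nu)\int w_\nu\diff\mu\Big)^{1/2}+\int w_\nu\diff\mu .
\]
Hence, $\|\phi-1\|\ge\epsilon$ and $J(\phi,\nu)\le\mu(\R)$ imply $w_\nu(0)\ge\omega_\epsilon$ for a constant $\omega_\epsilon>0$. The set of $\nu$ with $w_\nu(0)\ge\omega_\epsilon$ is weakly compact, and $J$ is jointly continuous when $\nu$ ranges over it. So a minimizer $\nu$ exists, and $\rho:=(\phi-\ell_\nu)/w_\nu$ satisfies $|\rho|\le2/\omega_\epsilon$.

Fix this $\nu$ and $\rho$. For any probability measure $\nu'$ on $[0,\infty]$, put
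\[
\Lambda(\nu'):=2(\rho,\ell_{\nu'})+\int|\rho|^2w_{\nu'}\diff\mu .
\]
The right derivative of $J(\phi,\nu+s(\nu'-\nu))$ at $s=0$ is $\Lambda(\nu)-\Lambda(\nu')$. Therefore,
\begin{equation}\label{eq:foc}
\Lambda(\nu')\le\Lambda(\nu)\quad\text{for all }\nu'.
\end{equation}
If $\nu'$ is not the point mass at zero, completing the square gives
\begin{equation}\label{eq:square}
J(\phi',\nu')=2(\rho,\phi')-\Lambda(\nu')+\int w_{\nu'}\Big|\rho-\frac{\phi'-\ell_{\nu'}}{w_{\nu'}}\Big|^2\diff\mu .
\end{equation}
In particular, $V(\phi)=2(\rho,\phi)-\Lambda(\nu)$. Equations \eqref{eq:foc} and \eqref{eq:square} now give (b) for $\phi'\neq1$. For $\phi'=1$, use \eqref{eq:foc} with the point mass at zero, for which $\Lambda=2(\rho,1)$.

If $\phi'=\phi$ and $\nu'$ is another minimizer, the last term in \eqref{eq:square} must vanish. So $\rho[\phi]$ is unique. If $\phi_n\to\phi\neq1$, every weak limit point of the corresponding minimizers is a minimizer for $\phi$. By uniqueness, $\rho[\phi_n]\to\rho[\phi]$, which completes (a).

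Part (c) is trivial for $\phi=1$. Otherwise, apply \eqref{eq:foc} to the translate of $\nu$ by $s>0$, for which $\ell_{\nu'}=e_s\ell_\nu$ and $1-w_{\nu'}=e_s^2(1-w_\nu)$. Divide by $s$ and let $s\to0$. Assumption \ref{as:mu} justifies dominated convergence, and we obtain
\[
(p\rho,p\ell_\nu)\ge\int|p|^2|\rho|^2(1-w_\nu)\diff\mu .
\]
Since $\phi=\ell_\nu+w_\nu\rho$, this is (c).
\hfill$\square$

\medskip\noindent
\textit{Proof of Proposition \ref{prop:cal}:}

Let $\tau_n:=\inf\{t:\|\phi_t-1\|\le1/n\}$. Then $\tau_n\le T$ and $\|\phi_{\tau_n}-1\|\le1/n$. By Lemma \ref{lem:V}(a), $\rho_t=\rho[\phi_t]$ is uniformly bounded on $[0,\tau_n)$. On this interval, it is continuous in $L^2(\mu)$ outside the countable set of jump times of $\phi$.

Take a deterministic partition $(t_j)$ of $[0,T]$, and let $\lfloor t\rfloor$ be the last partition point strictly before $t$. On $\{t_j<\tau_n\}$, Lemma \ref{lem:V}(b) gives
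\[
V(\phi_{t_{j+1}\wedge\tau_n})-V(\phi_{t_j})\ge2\big(\rho_{t_j},\phi_{t_{j+1}\wedge\tau_n}-\phi_{t_j}\big).
\]
Sum over $j$, insert \eqref{eq:dyn}, and take expectations. The terms involving $L$ vanish by \eqref{eq:Lbound} and Fubini's theorem. This leaves
\[
\tE\big[V(\phi_{\tau_n})\big]-V(\phi_0)\ge\tE\int_0^{\tau_n}\big(p\rho_{\lfloor t\rfloor},\,p\phi_t+2\eta_t\big)\diff I_t .
\]
Let the mesh go to zero. For all but countably many $t<\tau_n$, we have $\rho_{\lfloor t\rfloor}\to\rho_t$ in $L^2(\mu)$. By uniform boundedness and Assumption \ref{as:mu}, also $\|p(\rho_{\lfloor t\rfloor}-\rho_t)\|\to0$. The integrand is bounded by a constant times $1+\|\eta_t\|$, and $I$ is continuous. Dominated convergence and Lemma \ref{lem:V}(c) therefore yield
\[
\tE\big[V(\phi_{\tau_n})\big]-V(\phi_0)\ge\tE\int_0^{\tau_n}\big(\|p\rho_t\|^2+2(p\rho_t,\eta_t)\big)\diff I_t
=\tE\int_0^{\tau_n}\big(\|\eta_t+p\rho_t\|^2-\|\eta_t\|^2\big)\diff I_t .
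\]
Let $\tau:=\lim_n\tau_n$. By Lemma \ref{lem:V}(d) and monotone convergence,
\begin{equation}\label{eq:final}
\tE\int_0^\tau\|\eta_t+p\rho_t\|^2\diff I_t\le\tE\int_0^\tau\|\eta_t\|^2\diff I_t-V(\phi_0).
\end{equation}

It remains to show that no variance accumulates after $\tau$. Put $Y_n:=(S_T/S_{\tau_n})^{1/2}$. Since $|\phi_{\tau_n}|\le\E_{\tau_n}[Y_n]\le1$, we have
\[
0\le1-\E_{\tau_n}[Y_n]\le\|\phi_{\tau_n}-1\|\,\mu(\R)^{-1/2}\le n^{-1}\mu(\R)^{-1/2}.
\]
As $\E[Y_n^2]=1$, it follows that $\E[(Y_n-1)^2]\to0$. By continuity of $S$, we get $S_T=S_\tau$. Hence, $S$ is constant on $[\tau,T]$ and $I_T=I_\tau$.

We may thus replace $\tau$ by $T$ in \eqref{eq:final}. This shows that $\tE\int_0^T\|p\rho_t\|^2\diff I_t<\infty$ and, by \eqref{eq:excess}, proves the first inequality in \eqref{eq:main}. The second holds because $\ell_\nu$ is real and $w_\nu\le1$. Since $\ell_\nu$ and $w_\nu$ are even, $\rho$ has the symmetry required in Proposition \ref{prop:rep}(iii).

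Now let $\mu=\mu_{\vix}$. Then $V(\phi_0)=0$ if and only if $\phi_0=\ell_\nu$ for some $\nu$, where we allow the point mass at zero. The function $\phi_0$ is the Fourier transform of $e^{x/2}$ times the law of $x=\log(S_T/S_0)$. Likewise, $\ell_\nu$ is the Fourier transform of $e^{x/2}$ times $\int_{[0,\infty)}\mathcal N(-v/2,v)\,\nu(\mathrm{d}v)$. So $\phi_0=\ell_\nu$ holds exactly when these two measures coincide, which also forces $\nu(\{\infty\})=0$.

Given such a mixture, keep $S$ constant until $T/2$, reveal $v\sim\nu$, and then run an independent Black--Scholes model with total variance $v$. In this market, $\phi$ has finite variation. Hence, $\eta=0$ and $\cR(\delta)=\cR^*$.
\hfill$\square$

\medskip
For a two-stage market, let $F(u):=\E[e_\Xi(u)\mid W_s,\,s\le1]$. Recall that $S_0=1$ and $\mu=\mu_{\vix}$ in these markets.

\begin{lemma}\label{lem:pert}
Consider two-stage markets indexed by $\varepsilon\to0$, with $v$ fixed, such that
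\[
F(u)=F_0^\varepsilon(u)+\varepsilon\int_0^1k_t(u)\diff W_t+R^\varepsilon(u).
\]
Suppose that $F_0^\varepsilon$ and $k$ are real and deterministic, $k$ is bounded, $F_0^\varepsilon\to e_\xi$ pointwise for some $\xi\in[0,\infty)$, and $\sup_u\tE|R^\varepsilon(u)|^2=o(\varepsilon^2)$. Define
\[
\eta^1_t:=v^{-1/2}e_{v(1-t)}k_t,\qquad b^1_t:=\sqrt v\,u\,e_{v(1-t)}\int_t^1k_s\diff s .
\]
Then $\eta=b=0$ after time $1$, $b_0/\varepsilon\to b_0^1$ uniformly in $u$, and
\begin{equation}\label{eq:pert}
\tE\int_0^1\Big(\|\eta_t/\varepsilon-\eta_t^1\|^2+\|p(b_t/\varepsilon-b_t^1)\|^2\Big)\diff t\to0 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:limits}
\frac{\cR(\delta)-\cR^*}{\varepsilon^2}\to v\int_0^1\|\eta^1_t\|^2\diff t,\qquad
\liminf_{\varepsilon\to0}\frac{V(\phi_0)}{\varepsilon^2}\ge\int\frac{(b_0^1)^2}{1-e_{v+\xi}^2}\diff\mu .
\end{equation}
\end{lemma}

\noindent\textit{Proof:}
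For $t\ge1$, $\phi_t=e_{\Xi(2-t)}$ is real and has finite variation, so $\eta=b=0$. For $t<1$, we have $\phi_t=\E_t[(S_1/S_t)^pF]$. Thus, $\eta$ and $b$ depend linearly on $F$, and we treat its three terms separately.

The first term contributes $F_0^\varepsilon e_{v(1-t)}$ to $\phi_t$, and nothing to $\eta$ or $b$. By Gaussian integration by parts, the second contributes
\[
\varepsilon\,e_{v(1-t)}\Big(\int_0^tk_s\diff W_s+p\sqrt v\int_t^1k_s\diff s\Big)
\]
to $\phi_t$, and hence $\varepsilon\eta^1$ and $\varepsilon b^1$ to $\eta$ and $b$. The contribution of the third term to $\phi_t$ has modulus at most $(\tE_t|R^\varepsilon|^2)^{1/2}$. The argument for \eqref{eq:etabound}, applied to the payoff $S_1^pR^\varepsilon$, bounds the squared $L^2(\tQ\otimes\mathrm{d}I)$ norm of its contribution to $\eta$ by $(2+2|p|^2v)\,\tE|R^\varepsilon|^2$. Integrating against $\mu$ proves \eqref{eq:pert}, and the first limit in \eqref{eq:limits} follows from \eqref{eq:excess}.

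Let $\nu^\varepsilon$ be a minimizer in \eqref{eq:V} for $\phi_0$. By Proposition \ref{prop:cal},
\[
\|\phi_0-\ell_{\nu^\varepsilon}\|^2\le V(\phi_0)\le\cR(\delta)-\cR^*\to0 .
\]
Since $\phi_0\to e_{v+\xi}$ boundedly, every weak limit point $\nu$ of $\nu^\varepsilon$ has $\ell_\nu=e_{v+\xi}$. By uniqueness of Laplace transforms, $\nu$ is the point mass at $v+\xi$. Thus, $w_{\nu^\varepsilon}\to1-e_{v+\xi}^2$ pointwise. Fatou's lemma, applied to $V(\phi_0)\ge\int b_0^2/w_{\nu^\varepsilon}\diff\mu$, gives the second limit.
\hfill$\square$

\medskip
The markets \eqref{eq:power} satisfy the hypotheses of Lemma \ref{lem:pert} for any bounded deterministic $\kappa$. Indeed, the second derivative of $x\mapsto\exp(-\frac12|p|^2\theta v(1+\frac12\sin x))$ is bounded uniformly in $x$ and $u$. Taylor's formula therefore gives $|R^\varepsilon|\le\mathcal C\varepsilon^2(\int_0^1\kappa\diff W)^2$, with
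\begin{equation}\label{eq:k}
\xi=\theta v,\qquad k_t=-\tfrac14\theta v\,|p|^2e_{\theta v}\,\kappa_t .
\end{equation}

\medskip\noindent
\textit{Proof of Proposition \ref{prop:sharp}:}

(i) Use \eqref{eq:power} with $\theta=v=1$, but with $\kappa=1$ on $[0,\frac12)$ and $\kappa=-1$ on $[\frac12,1]$. Then $b_0^1=b_1^1=0$ and $\partial_tb^1=\frac12|p|^2b^1-u\eta^1$. Since $\eta^1$ is real, $\Im(\bar p\eta^1)=-u\eta^1$. By \eqref{eq:gain} and \eqref{eq:pert},
\[
\frac{\cR(\delta)-\cR(\delta^c)}{\varepsilon^2}\to\int\!\!\int_0^1\big(2c\,u\,b^1\eta^1-c^2|p|^2(b^1)^2\big)\diff t\diff\mu=c(1-c)\int_0^1\|pb_t^1\|^2\diff t .
\]
The equality uses $2ub^1\eta^1=|p|^2(b^1)^2-\partial_t(b^1)^2$. The limit is negative for $c\notin[0,1]$.

(ii) Let $g\neq0$ be smooth, supported in $(0,1)$, and such that $\int g=0$. Put
\[
\Gamma(x):=\int_0^1g(x-2t)\diff W_t .
\]
This function is supported in $[0,3]$ and integrates to zero. Integration by parts gives $|\Gamma|\le W^*:=\mathcal C_g\sup_{t\le1}|W_t|$.

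Let $\varepsilon<1/9$. Given $W$, let $\Xi/v$ equal $0$ with probability $1-3\sqrt\varepsilon$, and spread the remaining mass over $[0,3]$ with the non-negative density
\[
\sqrt\varepsilon+\varepsilon\,\Gamma(x)\,\mathbf 1_{\{W^*\le\varepsilon^{-1/2}\}} .
\]
Write $y:=v|p|^2$ and $G(y):=\int e^{-xy/2}g(x)\diff x$. Lemma \ref{lem:pert} applies with
\[
\xi=0,\qquad k_t=e^{-yt}G(y),\qquad |R^\varepsilon|\le3\varepsilon W^*\mathbf 1_{\{W^*>\varepsilon^{-1/2}\}} .
\]
With $\Psi(y):=G(y)^2e^{-y}(1-e^{-y})/y^3$, the two right-hand sides in \eqref{eq:limits} are
\[
\frac{v^2}{2\pi}\int_\R\Psi(v|p|^2)\diff u\qquad\text{and}\qquad\frac{v^2}{2\pi}\int_\R\frac{u^2}{|p|^2}\,\Psi(v|p|^2)\diff u .
\]
Since $G(y)=O(y)$ at zero, $\Psi$ is bounded. It is also non-negative, exponentially decaying, and not identically zero. Hence, $\int\Psi(v|p|^2)\diff u$ is of exact order $v^{-1/2}$ as $v\to0$. The two integrals differ by at most $\sup\Psi\cdot\int(4|p|^2)^{-1}\diff u=\frac\pi2\sup\Psi$, so their ratio tends to one. It suffices to choose first $v$ and then $\varepsilon$ small enough.
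\hfill$\square$

\medskip\noindent
\textit{Proof of Proposition \ref{prop:power}:}

Insert \eqref{eq:k} into \eqref{eq:limits} and omit the common factor $(\theta v/4)^2/(2\pi)$. The first right-hand side becomes
\[
\int_0^1\kappa_t^2\int_\R e^{-|p|^2v(1-t+\theta)}\diff u\diff t\ \sim\ \sqrt{\frac\pi v}\int_0^1\frac{\kappa_t^2}{\sqrt{1-t+\theta}}\diff t\qquad(v\to0).
\]
The second becomes
\[
\Big(\int_0^1\kappa_t\diff t\Big)^2\int_\R\frac{vu^2\diff u}{e^{|p|^2v(1+\theta)}-1}\ \sim\ \sqrt{\frac\pi v}\,\Big(\int_0^1\kappa_t\diff t\Big)^2\frac{\zeta(3/2)}{2(1+\theta)^{3/2}},
\]
where we used $\int_\R x^2(e^{x^2}-1)^{-1}\diff x=\frac12\sqrt\pi\,\zeta(3/2)$. Now $\int_0^1\kappa_t\diff t=1/(\gamma+1)$ and $\int_0^1\kappa_t^2(1-t)^{-1/2}\diff t=2/(4\gamma+1)$. Letting $\theta\to0$ and applying Proposition \ref{prop:cal} proves the first claim.

For $\delta^{\sym}$, Proposition \ref{prop:sym} gives the guarantee $\|b_0\|^2\sim\varepsilon^2\|b_0^1\|^2$. This replaces $(e^{x^2}-1)^{-1}$ by $e^{-x^2}$ in the calculation, which removes the factor $\zeta(3/2)$.
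\hfill$\square$

\section{Additional results}\label{app:additional}

\subsection{The Black--Scholes delta}\label{app:bs}

Consider a two-stage market in which $\Xi$ is independent of $W$ and takes two distinct values. Then $\phi$ has finite variation, so $\eta=0$ and $\delta$ is the optimal hedge. The Black--Scholes delta at the implied volatility $\sigma_t(K)$ equals $\delta_t(K)+(K/S_t)\,\mathrm{vega}_t(K)\,\sigma_t'(K)$. For $t<1$, the smile is not flat, because $\phi_t$ is not of the form $e_w$. Hence, the Black--Scholes delta has a strictly larger risk than $\delta$ in this market.

\subsection{A price jump}\label{app:jump}

Suppose that no information arrives and $S_t=1$ before $T$, as in a stylized earnings announcement. Let $S_T$ have a gamma distribution with mean $1$ and shape $k>1$. Integration by parts gives the classical identity $\E[(S_T-1)f(S_T)]=\E[S_Tf'(S_T)]/k$ for Lipschitz $f$. The unique optimal hedge of a call is therefore
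\[
\frac{\mathrm{Cov}\big((S_T-K)^+,S_T\big)}{\mathrm{Var}(S_T)}=\E\big[S_T\mathbf 1_{\{S_T>K\}}\big]=\delta_0(K).
\]
If $b_0$ were identically zero, we would have $\E[S_T^2]=\E[S_T^{-1}]$. This is false, since $1+1/k\ne k/(k-1)$. Both $\delta^{\sym}$ and $\delta^{\ca}$ thus differ from $\delta$ and have a strictly larger risk. Continuity cannot be dropped from Assumption \ref{as:market}.

\end{appendices}

\begin{thebibliography}{99}

\bibitem[Alexander and Nogueira(2007)]{an} Alexander, C., \& Nogueira, L.~M. (2007). Model-free hedge ratios and scale-invariant models. \emph{Journal of Banking \& Finance}, 31, 1839--1861.

\bibitem[Andreasen(2014)]{andreasen} Andreasen, J. (2014). \emph{Model independent Greeks}. Lecture slides, Winter School on Mathematical Finance, Lunteren.

\bibitem[Bates(1997)]{bates97} Bates, D.~S. (1997). The skewness premium: Option pricing under asymmetric processes. \emph{Advances in Futures and Options Research}, 9, 51--82.

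\bibitem[Bates(2005)]{bates} Bates, D.~S. (2005). Hedging the smirk. \emph{Finance Research Letters}, 2, 195--200.

\bibitem[Carr and Lee(2009a)]{cl} Carr, P., \& Lee, R. (2009a). Put-call symmetry: Extensions and applications. \emph{Mathematical Finance}, 19, 523--560.

\bibitem[Carr and Lee(2009b)]{clvol} Carr, P., \& Lee, R. (2009b). \emph{Robust replication of volatility derivatives}. Working paper.

\bibitem[Carr and Madan(2001)]{cm} Carr, P., \& Madan, D. (2001). Optimal positioning in derivative securities. \emph{Quantitative Finance}, 1, 19--37.

\bibitem[Cr\'epey(2004)]{crepey} Cr\'epey, S. (2004). Delta-hedging vega risk? \emph{Quantitative Finance}, 4, 559--579.

\bibitem[F\"ollmer and Sondermann(1986)]{fs} F\"ollmer, H., \& Sondermann, D. (1986). Hedging of non-redundant contingent claims. In \emph{Contributions to Mathematical Economics} (pp.~205--223). North-Holland.

\bibitem[Fukasawa(2014)]{fukasawa} Fukasawa, M. (2014). Volatility derivatives and model-free implied leverage. \emph{International Journal of Theoretical and Applied Finance}, 17, 1450002.

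\bibitem[Hagan and Lesniewski(2017)]{hl} Hagan, P.~S., \& Lesniewski, A. (2017). \emph{Bartlett's delta in the SABR model}. arXiv:1704.03110.

\bibitem[Hubalek et~al.(2006)]{hkk} Hubalek, F., Kallsen, J., \& Krawczyk, L. (2006). Variance-optimal hedging for processes with stationary independent increments. \emph{Annals of Applied Probability}, 16, 853--885.

\bibitem[Hull and White(2017)]{hw} Hull, J., \& White, A. (2017). Optimal delta hedging for options. \emph{Journal of Banking \& Finance}, 82, 180--190.

\bibitem[James and Stein(1961)]{js} James, W., \& Stein, C. (1961). Estimation with quadratic loss. In \emph{Proceedings of the Fourth Berkeley Symposium} (Vol.~1, pp.~361--379).

\bibitem[Keller-Ressel(2022)]{kr} Keller-Ressel, M. (2022). \emph{Bartlett's delta revisited: Variance-optimal hedging in the lognormal SABR and in the rough Bergomi model}. arXiv:2207.13573.

\bibitem[Lewis(2001)]{lewis} Lewis, A.~L. (2001). \emph{A simple option formula for general jump-diffusion and other exponential L\'evy processes}. Working paper.

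\bibitem[Neuberger(2012)]{neuberger} Neuberger, A. (2012). Realized skewness. \emph{Review of Financial Studies}, 25, 3423--3455.

\bibitem[Poulsen et~al.(2009)]{poulsen} Poulsen, R., Schenk-Hopp\'e, K.~R., \& Ewald, C.-O. (2009). Risk minimization in stochastic volatility models: Model risk and empirical performance. \emph{Quantitative Finance}, 9, 693--704.

\bibitem[Tehranchi(2009)]{tehranchi} Tehranchi, M.~R. (2009). Symmetric martingales and symmetric smiles. \emph{Stochastic Processes and their Applications}, 119, 3785--3797.

\bibitem[Vladimirov(2023)]{icos} Vladimirov, E. (2023). \emph{iCOS: Option-implied COS method}. arXiv:2309.00943.

\end{thebibliography}

\end{document}
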